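# The Price of Bayesian Prediction with Side Information: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far Bayesian prediction can be from minimax optimal when binary labels are predicted sequentially from side information under the logarithmic loss. The prior may depend on the model and the horizon, and it may be placed on arbitrary functions outside the model. Our main result determines the worst-case gap for logistic models with bounded logits, up to logarithmic factors. If a $d$-dimensional model has minimax regret at most $R$ over $T$ rounds, then some prior has regret $\tilde O(\min\{T,d^{1/3}R^{2/3}\})$. Conversely, throughout the range $C\log T\le R\le\min\{d,T\}$, there is such a model on which every prior suffers this regret. In particular, the price of being Bayesian can be a factor of $d^{1/3}$ and is never essentially more. The gap also occurs in a standard convex problem. In logistic regression over the trace-norm ball with features in the Schatten $p$-ball, $2\le p<\infty$, the minimax regret is of order $\sqrt T$, whereas the best Bayesian regret is $\tilde\Theta(T^{\max\{1/2,\,1-2/p\}})$.

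## 1 Introduction

This paper is about sequential prediction with models that have many parameters but small complexity. In each round a learner observes a feature, assigns a probability to a binary label, and suffers the logarithmic loss. Its regret is its excess loss over the best member of a model in hindsight. For example, in logistic regression under a norm constraint, the minimax regret can be far smaller than the number of parameters.

The standard tool for this task is the Bayesian mixture, and it is close to optimal in the classical cases. For regular parametric families, modified Jeffreys priors attain the minimax regret asymptotically (Xie and Barron 2000; Takeuchi and Barron 2024). For smooth losses on high-dimensional $\ell_1$-balls, a suitable prior comes within a factor of two (Miyaguchi and Yamanishi 2019). On the other hand, priors confined to the model can be suboptimal (Cesa-Bianchi and Lugosi 2001; Ryabko 2016). Ryabko (2018) leaves open when Bayesian prediction is optimal against a given set of experts.

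Those negative results do not determine the power of the method, because good priors often put mass outside the model. We therefore allow every prior on every function of the feature, and ask the following questions.

- **Q1)** How large can the regret of the best prior be, given the dimension and the minimax regret?
- **Q2)** Does a polynomial gap occur in a standard convex learning problem?

To our knowledge, the general upper bound available for (Q1) was the parametric bound $O(d\log T)$, and no gap polynomial in $d$ was known for unrestricted priors. There are two difficulties.

- **I1)** A minimax strategy adapts to the features it has seen, whereas a prior is fixed before any of them is seen. Covering the model on all possible features can cost order $d$ even if the minimax regret is small.
- **I2)** A lower bound must exclude priors on arbitrary nonlinear functions, while the model remains low-dimensional and easy to learn.

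For (I1), we cover the model on at most $d^2$ design points and place a Gaussian around each element of the cover. By the smoothness of the loss, these Gaussians account for all the remaining features. For (I2), we attach random labels to lines over a finite field and embed them in low dimension at random. A list-decoding argument shows that the embedded model is still easy to learn.

The two bounds match and answer (Q1): the worst case is $\min\{T,d^{1/3}R^{2/3}\}$ up to logarithmic factors (Corollary 2). The answer to (Q2) is yes. In trace regression, the best prior misses the minimax exponent exactly when the Schatten index of the features exceeds four (Theorem 3).

Section 2 proves the upper bound and Section 3 proves the lower bound. Section 4 treats trace regression. Section 5 reviews earlier work, and Section 6 concludes.

## 2 Method: Upper Bound of the Bayesian Regret

We first define the two regrets. We then give a bound on the loss of a mixture and a covering lemma, and combine them. The letters $c,C$ denote positive universal constants that may change between occurrences, and $|\cdot|$ is the Euclidean norm.

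### 2.1 Preliminary: Minimax Regret and Bayesian Regret

Let $\mathcal X$ be a set of features. For a logit $a\in[-\infty,\infty]$ and a label $y\in\{\pm1\}$, let
$$\ell(a,y)=\log(1+e^{-ya}).$$
Then $e^{-\ell(a,\cdot)}$ ranges over all distributions on the labels. For finite $a$, the derivatives in $a$ satisfy $|\ell'|\le1$ and $0\le\ell''\le1/4$.

An *expert* is any function $h:\mathcal X\to[-\infty,\infty]$. Its loss on a sequence $Z=((x_t,y_t))_{t\le T}$ is $L_Z(h)=\sum_t\ell(h(x_t),y_t)$. A *model* is a nonempty set $\mathcal F\subset[-1,1]^{\mathcal X}$, and its *dimension* is that of its linear span. Thus a model of dimension $d$ is a logistic regression model with $d$ parameters, an arbitrary constraint set and bounded logits. When $\mathcal X\subset\mathbb R^d$, we identify $w\in\mathbb R^d$ with the expert $\langle w,\cdot\rangle$.

A *strategy* chooses $a_t$ as a function of $x_t$ and the earlier examples. The *minimax regret* is
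$$R_T(\mathcal F)=\inf_{\text{strategies}}\ \sup_Z\Big\{\sum_{t=1}^T\ell(a_t,y_t)-\inf_{f\in\mathcal F}L_Z(f)\Big\}.$$

A *prior* is any probability measure $\pi$ on the experts, with the product $\sigma$-field. Prediction with the posterior predictive distribution has cumulative loss
$$L_Z(\pi)=-\log\int e^{-L_Z(h)}\,d\pi(h).$$
The *Bayesian regret* is
$$B_T(\mathcal F)=\inf_\pi\ \sup_Z\Big\{L_Z(\pi)-\inf_{f\in\mathcal F}L_Z(f)\Big\}.$$
We have $0\le R_T\le B_T\le T\log2$, where the last bound comes from the point mass at $h=0$.

We will use one elementary estimate twice. Let $N_a$ count the positive labels among $k$ independent draws with logit $a$. If $-1\le a\le a'\le1$ and $j=\lfloor\mathbb EN_a\rfloor+1$, then
$$\mathbb P(N_{a'}\ge j)-\mathbb P(N_a\ge j)\ge c\min\{1,(a'-a)\sqrt k\}.\tag{1}$$
Indeed, the two success probabilities lie in $[1/4,3/4]$ and differ by at least $(a'-a)/6$. The derivative of $\mathbb P(\mathrm{Bin}(k,p)\ge j)$ in $p$ equals $k\,\mathbb P(\mathrm{Bin}(k-1,p)=j-1)$. By Stirling's formula, it is at least $c\sqrt k$ while $p\in[1/4,3/4]$ and $|kp-j|\le\sqrt k+1$.

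### 2.2 Mixture Bound via Smoothness

The following bound is the variational argument of Kakade and Ng (2004). Miyaguchi and Yamanishi (2018) likewise use upper smoothness to dominate a penalized maximum likelihood by an integral over an enlarged parameter set.

**Lemma 1 (Mixture bound).** *Let $\rho$ be a distribution on experts under which each $h(x_t)$ has mean $\bar h(x_t)$ and finite variance. Then*
$$L_Z(\pi)\le L_Z(\bar h)+\mathrm{KL}(\rho\|\pi)+\frac18\sum_t\operatorname{Var}_\rho h(x_t).$$

*Proof.* Jensen's inequality gives $L_Z(\pi)\le\mathbb E_\rho L_Z(h)+\mathrm{KL}(\rho\|\pi)$. Expand each loss around $\bar h(x_t)$ using $\ell''\le1/4$. The linear terms have mean zero. ∎

**Corollary 1 (Bound for Gaussian priors).** *Suppose that $Z$ has length at most $n$ and $|x_t|^2\le2$. Then, for $\pi=\mathcal N(\bar w,sI)$ and every vector $v$,*
$$L_Z(\pi)\le L_Z(\bar w+v)+\frac{|v|^2}{2s}+\frac{sn}4.$$

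*Proof.* Take $\rho=\mathcal N(\bar w+v,sI)$. ∎

### 2.3 Upper Bound in Terms of the Minimax Regret

Write $\bar R=R_T(\mathcal F)+1$. The next lemma turns small regret into a small cover on a finite set. Its proof follows Littlestone's (1988) mistake-bound argument, with a gapped dimension of the kind used by Jia et al. (2025).

**Lemma 2 (Covering on a finite set).** *There is a universal $C_0\ge1$ with the following property. Let $k$ be an integer with $C_0\bar R\le k\le T$, and put $\varepsilon=C_0\bar R/\sqrt{kT}$. For every set $\mathcal X_0\subset\mathcal X$ of $D\ge1$ points, $\mathcal F$ can be partitioned into at most $(3DT)^k$ parts, each of diameter at most $3\varepsilon$ in the supremum norm on $\mathcal X_0$.*

*Proof.* Let $\tilde f(x)$ be $f(x)$ rounded to a nearest multiple of $1/T$. For $\mathcal G\subset\mathcal F$, write $\mathcal G_{x,a}=\{f\in\mathcal G:\tilde f(x)=a\}$.

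Define a rank recursively. The empty set has rank $-1$, and every nonempty set has rank at least $0$. A set $\mathcal G$ has rank at least $j+1$ if there are $x\in\mathcal X_0$ and $a,a'$ with $|a-a'|\ge\varepsilon$ such that $\mathcal G_{x,a}$ and $\mathcal G_{x,a'}$ both have rank at least $j\ge 0$. The rank is monotone under inclusion.

We claim that $\mathcal F$ has rank less than $k$. Otherwise the definition provides a binary tree of depth $k$ with nodes $(x,a,a')$. Starting from the root, present the feature of the current node $\lfloor T/k\rfloor$ times. Then move to the child whose value gives the observed labels the larger likelihood. Fill any rounds left after the last node with a fixed feature.

For each label sequence $y$, let $f_y$ be a fixed member of the set at the leaf that is reached. For two distributions, $\sum\max\{P,P'\}=1+\mathrm{TV}(P,P')$. Rounding changes the total loss by at most one. Summing over the labels from the last node to the first and using (1), we obtain
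$$\sum_ye^{-L_Z(f_y)}\ge e^{-1}\Big(1+c\min\{1,\varepsilon\sqrt{T/k}\}\Big)^k=e^{-1}\big(1+cC_0\bar R/k\big)^k.$$
Each feature is determined by the earlier labels, so the probabilities that a strategy assigns to the label sequences sum to one. Hence the left side is at most $e^{R_T}$. Since $C_0\bar R/k\le 1$, this gives $\bar R\ge c\,C_0\bar R$, which is false for large $C_0$.

Now let $\mathcal G$ be nonempty and $x\in\mathcal X_0$. The values $a$ for which $\mathcal G_{x,a}$ has the same rank as $\mathcal G$ are pairwise less than $\varepsilon$ apart. Let $P_{\mathcal G}(x)$ be one of them, or $0$ if there is none.

Given $f\in\mathcal F$, start with $\mathcal G=\mathcal F$. While some $x\in\mathcal X_0$ satisfies $|\tilde f(x)-P_{\mathcal G}(x)|\ge\varepsilon$, record $(x,\tilde f(x))$ and replace $\mathcal G$ by $\mathcal G_{x,\tilde f(x)}$. Each step keeps $f$ in $\mathcal G$ and lowers the rank, so there are fewer than $k$ steps. The number of possible records is therefore at most $\sum_{j<k}(D(2T+1))^j\le(3DT)^k$. Two functions with the same record differ on $\mathcal X_0$ by at most $2\varepsilon+1/T\le3\varepsilon$. ∎

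**Theorem 1 (Upper bound of the Bayesian regret).** *Let $\mathcal F$ have dimension at most $d\ge1$, and put $\Lambda=\log(3d^2T)$. Then*
$$B_T(\mathcal F)\le C\big(d\bar R^2\Lambda\big)^{1/3}+C\bar R\Lambda.$$

*Proof.* Dimension zero is trivial and the bound increases with $d$, so assume that the dimension equals $d$. Put
$$k=\Big\lceil C_0\bar R+(d\bar R^2/\Lambda^2)^{1/3}\Big\rceil.$$
If $k>T$, then $B_T\le k$ and we are done. Assume $k\le T$, and take $\varepsilon$ as in Lemma 2.

Choose a basis of the span from $\mathcal F$. This represents each $f\in\mathcal F$ as $\langle w,\phi(\cdot)\rangle$, where $\phi(\mathcal X)$ is bounded and spans $\mathbb R^d$.

The theorem of Kiefer and Wolfowitz (1960) states that a compact spanning subset of $\mathbb R^d$ carries a distribution on at most $d(d+1)/2$ points whose second moment matrix $\Sigma$ satisfies $u^\top\Sigma^{-1}u\le d$ throughout the set. Apply it to the closure of $\phi(\mathcal X)$, move the support points slightly into $\phi(\mathcal X)$, and change coordinates linearly. We obtain a distribution $\mu$ on a set $\mathcal X_0$ of at most $d^2$ features such that
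$$\mathbb E_\mu\phi\phi^\top=I/d,\qquad|\phi(x)|^2\le2\quad(x\in\mathcal X).$$

Apply Lemma 2 to $\mathcal X_0$, and choose one parameter $w_i$ from each part. If $w$ belongs to the part of $w_i$, then
$$|w-w_i|^2=d\,\mathbb E_\mu\langle w-w_i,\phi\rangle^2\le9d\varepsilon^2.$$
Let $\pi$ be the uniform mixture of the priors $\mathcal N(w_i,sI)$, with $s=4\varepsilon\sqrt{d/T}$. By Corollary 1, its regret is at most
$$k\Lambda+\frac{9d\varepsilon^2}{2s}+\frac{sT}4\le k\Lambda+3\varepsilon\sqrt{dT}=k\Lambda+3C_0\bar R\sqrt{d/k}.$$
Substituting $k$ proves the claim. ∎

## 3 Gap between the Bayesian and Minimax Regrets

We now show that Theorem 1 is tight. We construct labels that no expert can predict, embed them in low dimension, and then bound both regrets.

### 3.1 Construction of the Model

Let $m$ be a large integer and $q=2^m$. Fix a set $J\subset\mathbb F_q$ of size $m$, and put $I=J\times\mathbb F_q$ and $\Theta=\mathbb F_q^2$. To each $\theta=(\alpha,\beta)$ associate the line
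$$A_\theta=\{(j,\alpha+\beta j):j\in J\}\subset I.$$
Each line has $m$ elements, and two distinct lines share at most one.

**Lemma 3 (Unpredictable signs).** *There are functions $s_\theta:A_\theta\to\{\pm1\}$ such that, for every $u:I\to[-1,1]$,*
$$\frac1{q^2}\sum_{\theta\in\Theta}\prod_{i\in A_\theta}\big(1+s_\theta(i)u(i)\big)\le6m.$$

*Proof.* The left side is multilinear in $u$, so it suffices to consider $u:I\to\{\pm1\}$. It then equals $1/q$ times the number of $\theta$ for which $s_\theta=u$ on all of $A_\theta$.

Choose all signs independently and uniformly, and put $K=6mq$. The probability that some $u$ agrees with $K$ of the functions $s_\theta$ is at most
$$2^{mq}\binom{q^2}Kq^{-K}\le2^{mq}\Big(\frac e{6m}\Big)^{6mq}<1.\qquad∎$$

Fix these signs. A *piece* is a pair $(\theta,A)$, where $A$ is either $A_\theta$ or $A_\theta$ with one element removed. Given vectors $(g_i)_{i\in I}$, write
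$$w_{\theta,A}=\frac12\sum_{i\in A}s_\theta(i)g_i,\qquad w_\theta=w_{\theta,A_\theta}.$$

**Lemma 4 (Embedding).** *Let $0<\kappa\le1$ and $d_0=\lceil C_1m^2/\kappa^2\rceil$, where $C_1$ is a large universal constant. There are distinct vectors $g_i\in\mathbb R^{d_0}$ with the following properties.*

*(a) For all $i$ and $\theta$, $|g_i|^2\le2$ and $|\langle w_\theta,g_i\rangle|\le1$. If $i\in A_\theta$, then $s_\theta(i)\langle w_\theta,g_i\rangle\ge1/4$.*

*(b) For every $S\in\mathbb R^{d_0}$, a family of pieces with pairwise disjoint sets $A$, all satisfying $\langle w_{\theta,A},S\rangle>\kappa|S|$, has fewer than $d_0$ members.*

*Proof.* Draw the $g_i$ independently from $\mathcal N(0,I/d_0)$. They are almost surely distinct.

We have $|g_i|^2\in[3/4,5/4]$ except with probability $2e^{-cd_0}$. Given such a $g_i$, the sum $\sum_{i'\in A_\theta\setminus\{i\}}s_\theta(i')\langle g_{i'},g_i\rangle$ is a centered Gaussian with variance at most $5m/(4d_0)$. Its absolute value exceeds $1/4$ with probability at most $2e^{-d_0/(40m)}$. There are $mq^3\le2^{4m}$ pairs $(i,\theta)$. Hence (a) holds with probability at least $3/4$ if $C_1$ is large.

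Next fix $d_0$ pieces with pairwise disjoint sets. Their vectors are the columns of a square matrix with independent centered Gaussian entries. The variance is constant in each column and at most $m/(4d_0)$. A standard Gaussian $d_0\times d_0$ matrix has operator norm above $2\sqrt{d_0}+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001).

There are at most $2^{3m}$ pieces, and hence at most $2^{3md_0}$ families. Take $t=3\sqrt{md_0}$. With probability at least $3/4$, all these matrices have operator norm at most $3m$. A violation of (b) would then give $d_0\kappa^2<9m^2$, which is false. ∎

Property (b) lets a learner locate $\theta$ in two short steps. We use *centers* of three levels:

- The center of level 0 is the vector $0$. It is *compatible* with every $\theta$.
- The centers of level 1 are the vectors $sg_i/2$ with $s=\pm1$. Such a center is compatible with $\theta$ if $i\in A_\theta$ and $s=s_\theta(i)$.
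- The centers of level 2 are the vectors $w_\theta$, each compatible with its own $\theta$.

Call $\theta$ *visible* from $(\bar w,S)$ if it is compatible with the center $\bar w$ and $\langle w_\theta-\bar w,S\rangle>\kappa|S|$. Nothing is visible if $S=0$ or if $\bar w$ has level 2.

**Lemma 5 (Short lists).** *For every center $\bar w$ of level 0 or 1 and every $S$, there is a list of at most $2md_0$ centers of the next level such that every $\theta$ visible from $(\bar w,S)$ is compatible with a member of the list.*

*Proof.* At level 0, choose a maximal family of visible $\theta$ with pairwise disjoint lines. By Lemma 4(b), the union of these lines has fewer than $md_0$ elements. By maximality, it meets the line of every visible $\theta$. List $\pm g_i/2$ for $i$ in this union.

At level 1, let $\bar w=sg_i/2$. For compatible $\theta$, the sets $A_\theta\setminus\{i\}$ are pairwise disjoint, and $w_\theta-\bar w=w_{\theta,A_\theta\setminus\{i\}}$. By Lemma 4(b), fewer than $d_0$ of these $\theta$ are visible. List their vectors $w_\theta$. ∎

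### 3.2 Lower Bound of the Bayesian Regret

**Theorem 2 (Lower bound of the Bayesian regret).** *There is a universal $m_0$ such that, for all integers $m\ge m_0$, $r\ge1$ and $T\ge rm$, the following models exist.*

*(i) A finite model of dimension at most $Crm^3$ with $R_T\le Cr\log T$ and $B_T\ge crm$.*

*(ii) A convex model of dimension at most $Crm^2$ with $R_T\le Cr\sqrt{m\log T}$ and $B_T\ge crm$.*

*Proof.* Put
$$k=\lfloor T/(rm)\rfloor,\qquad n=mk,\qquad\gamma=k^{-1/2}.$$
Apply Lemma 4 with $\kappa=m^{-1/2}$ for (i), and with $\kappa=1$ for (ii). Take $r$ orthogonal copies of $\mathbb R^{d_0}$. The features are the vectors $g_i$ in each copy. In (i), the parameters are $\gamma(w_{\theta_1},\dots,w_{\theta_r})$ for $\boldsymbol\theta\in\Theta^r$. In (ii), we take the convex hull of these parameters. The bounds on the dimension and on the logits follow from Lemma 4.

**Bayesian regret.** Fix a prior $\pi$. Given $\boldsymbol\theta$, present the feature $g_i$ of copy $l$ exactly $k$ times, for each $l\le r$ and $i\in A_{\theta_l}$. Fill the remaining rounds with a fixed feature. On this feature sequence, let $P_{\boldsymbol\theta}$ be the law of the labels under the parameter indexed by $\boldsymbol\theta$, and let $Q_{\boldsymbol\theta}$ be their law under the mixture. The worst-case regret of $\pi$ is at least $\mathrm{KL}(P_{\boldsymbol\theta}\|Q_{\boldsymbol\theta})$.

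Let $U_{l,i}$ be the sign of the sum of the $k$ labels at the feature $(l,i)$, with value zero in case of a tie. Under $P_{\boldsymbol\theta}$, the logit at this feature has sign $s_{\theta_l}(i)$ and magnitude at least $1/(4\sqrt k)$. By (1) with $a=0$, together with symmetry and monotonicity in the logit,
$$\mathbb E_{P_{\boldsymbol\theta}}[s_{\theta_l}(i)U_{l,i}]\ge\delta$$
for a universal $\delta\in(0,1]$. Define
$$G_{\boldsymbol\theta}=\prod_{l\le r}\prod_{i\in A_{\theta_l}}\Big(1+\frac\delta2s_{\theta_l}(i)U_{l,i}\Big).$$
Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we have $\mathbb E_{P_{\boldsymbol\theta}}\log G_{\boldsymbol\theta}\ge rm\delta^2/4$.

Under a fixed expert $h$, the variables $U_{l,i}$ are independent. The mean of $U_{l,i}$ is a function of $(h,l,i)$ alone and does not depend on $\boldsymbol\theta$. Apply Lemma 3 in each copy and integrate over $h$. This shows that the average of $\mathbb E_{Q_{\boldsymbol\theta}}G_{\boldsymbol\theta}$ over $\boldsymbol\theta$ is at most $(6m)^r$. Hence some $\boldsymbol\theta$ satisfies
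$$\mathrm{KL}(P_{\boldsymbol\theta}\|Q_{\boldsymbol\theta})\ge\mathbb E_{P_{\boldsymbol\theta}}\log G_{\boldsymbol\theta}-\log\mathbb E_{Q_{\boldsymbol\theta}}G_{\boldsymbol\theta}\ge r\Big(\frac{m\delta^2}4-\log 6m\Big)\ge crm.$$

**Reduction for the minimax regret.** We run a separate strategy in each copy and restart it after every $n$ rounds spent in that copy. Since $T\le2rn$, there are at most $3r$ runs. It therefore suffices to treat one copy and at most $n$ rounds.

A *plan* is a tuple $(\tau_1,\nu_1,\tau_2,\nu_2)$ of switching times $\tau_j\in\{1,\dots,n,\infty\}$ and list positions $\nu_j\le2md_0$. It defines a strategy with at most three stages. In each stage the strategy runs a base learner around a center $\bar w$, initially $0$, and maintains a vector $S$ computed from the rounds of that stage. The base learner and $S$ are specified below.

In round $\tau_j$ the plan predicts $0$ and updates $S$. It then begins a new stage at the $\nu_j$-th center in the list of Lemma 5 for $(\bar w,S)$. If this instruction is undefined, it predicts $0$ from then on. The logarithm of the number of plans is $O(\log T)$.

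Fix $\theta$ and a data sequence. Consider the plan that ends a stage at the first round after which $\theta$ is visible, and then selects a center compatible with $\theta$. It exists by Lemma 5. Apart from at most two switching rounds, its rounds form at most three stretches, and at the end of each stretch
$$\langle w_\theta-\bar w,S\rangle\le\kappa|S|.\tag{2}$$

**Minimax regret in (i).** The base learner is the Bayesian predictor with prior $\pi_{\bar w}=\mathcal N(\gamma\bar w,I/n)$. We put $S=-\nabla L_Z(\gamma\bar w)$, where $Z$ consists of the rounds of the current stage so far. By Corollary 1 and $\ell''\le1/4$,
$$L_Z(\pi_{\bar w})\le L_Z(\gamma\bar w)+\min_v\Big\{-\langle v,S\rangle+\frac{3n}4|v|^2\Big\}+\frac14=L_Z(\gamma\bar w)-\frac{|S|^2}{3n}+\frac14.$$
By convexity, (2) and $\gamma\kappa=n^{-1/2}$,
$$L_Z(\gamma w_\theta)\ge L_Z(\gamma\bar w)-|S|/\sqrt n.$$
Since $z-z^2/3\le3/4$ for all $z$, the regret on each stretch is at most one. The selected plan thus has regret at most $3+2\log2$ against $\gamma w_\theta$. Averaging the sequence probabilities of all plans gives a strategy with regret $O(\log T)$.

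**Minimax regret in (ii).** Let $a_t$ be the final prediction, defined below, and put $\xi_t=-\ell'(a_t,y_t)\in[-1,1]$. By convexity, the regret against the convex hull is at most
$$\max_\theta\sum_t\xi_t\big(\gamma\langle w_\theta,x_t\rangle-a_t\big).\tag{3}$$
Now let $S$ be the sum of $\xi_tx_t$ over the current stage. The base learner predicts $\gamma\langle\bar w+v_t,x_t\rangle$, where $v_t$ is produced by projected online gradient ascent on the unit ball, with gains $\xi_t\langle v,x_t\rangle$ and step size $n^{-1/2}$. This guarantees $\sum_t\xi_t\langle v_t,x_t\rangle\ge|S|-C\sqrt n$ (Zinkevich 2003).

By (2) with $\kappa=1$, the predictions $a_t'$ of the selected plan satisfy
$$\sum_t\xi_t(\gamma\langle w_\theta,x_t\rangle-a_t')\le C\gamma\sqrt n.$$
All plans predict in $[-3\gamma,3\gamma]$. Let $a_t$ be the exponentially weighted average of their predictions for the linear gains $a\mapsto\xi_ta$. Its gain is within $C\gamma\sqrt{n\log T}$ of that of every plan (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Both online guarantees hold for every sequence $(\xi_t)$, so $\xi_t$ may depend on $a_t$. As $\gamma\sqrt n=\sqrt m$, the quantity (3) is $O(\sqrt{m\log T})$. ∎

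The two theorems answer (Q1). Let $\Gamma(d,R,T)$ be the supremum of $B_T(\mathcal F)$ over all models of dimension at most $d$ with $R_T(\mathcal F)\le R$.

**Corollary 2 (Cube-root law).** *There is a universal $C_2$ such that, whenever $T\ge3$ and $C_2\log T\le R\le\min\{d,T\}$,*
$$\frac c{(\log T)^{2/3}}\ \le\ \frac{\Gamma(d,R,T)}{\min\{T,\ d^{1/3}R^{2/3}\}}\ \le\ C\log(dT).$$

*Proof.* The upper bound follows from Theorem 1, $R\le d^{1/3}R^{2/3}$ and $B_T\le T\log2$. For the lower bound, let $C$ be the constant in Theorem 2(i), and take
$$r=\Big\lfloor\frac R{C_2\log T}\Big\rfloor,\qquad m=\Big\lfloor\min\Big\{\frac Tr,\Big(\frac d{Cr}\Big)^{1/3}\Big\}\Big\rfloor.$$
For large $C_2$ we have $m\ge m_0$. The resulting model has dimension at most $d$ and minimax regret at most $R$. Its Bayesian regret is at least $c\min\{T,(dr^2)^{1/3}\}$. ∎

### 3.3 Discussion

Theorem 1 bounds the ratio $B_T/(R_T+1)$ by $Cd^{1/3}\log(3dT)$ for every model. Theorem 2 with $r=1$ and $T=m$ gives a ratio of $cd^{1/3}/\log d$, and a ratio of $cd^{1/4}/\sqrt{\log d}$ for a convex model.

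The labels in the lower bound are drawn from a member of the model, so the failure is not caused by misspecification. It arises because the features reveal the parameter. Two of them determine $\theta$ in a copy, but a posterior moves only through the likelihood of the labels. The plans avoid this restriction because their predictions depend on earlier features. For the same reason, a mixture of plans is not a mixture of experts.

## 4 Example: Trace Regression

Consider real matrices indexed by $\mathbb N\times\mathbb N$ with finitely many nonzero entries. Let $\|\cdot\|_p$ be the Schatten norm, that is, the $\ell_p$-norm of the singular values. Take
$$\mathcal X=\{X:\|X\|_p\le1\},\qquad\mathcal F_p=\{X\mapsto\operatorname{tr}W^\top X:\|W\|_1\le1\}.$$

The lower bound uses the hidden matching distribution. Let $n$ be a multiple of four and $z\in\{\pm1\}^n$. Draw a uniform label $y$ and an independent uniform matching $M$ with $n/4$ edges on $\{1,\dots,n\}$. Give each edge $e=\{i,j\}$ the sign $b_e=yz_iz_j$. The next lemma is a tail form of the bound of Gavinsky et al. (2008), and we include their argument for completeness.

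**Lemma 6 (Hidden matching).** *For any function $\psi(M,b)$ with values in $[-1,1]$, let $\Phi(z)=\mathbb E_{M,y}[y\psi(M,b)]$. If $z$ is uniform, then $\mathbb P(\Phi\ge t)\le e^{1-t\sqrt n/C_3}$ for all $t\ge0$, where $C_3$ is universal.*

*Proof.* Expand $\psi(M,\cdot)$ in Fourier characters. After multiplication by $y$ and averaging, only sets with an odd number $k$ of edges remain. Each gives the character of $z$ on its $2k$ vertices. A fixed set of $2k$ vertices is a union of edges of $M$ with probability
$$p_k=\binom{n/4}k\Big/\binom n{2k}\le(ek/n)^k.$$
By Cauchy–Schwarz and Parseval, the part $\Phi_k$ of $\Phi$ of degree $2k$ satisfies $\|\Phi_k\|_{L^2}^2\le p_k\nu_k$, where $\nu_k\ge0$ and $\sum_k\nu_k\le1$. There is no constant term.

Let $A\subset\{\pm1\}^n$ have density $e^{-\beta}$. It suffices to prove $\mathbb E[\Phi\mid A]\le C_3(\beta+1)/\sqrt n$ and then take $A=\{\Phi\ge t\}$. Since $|\Phi|\le1$, we may assume $\beta+1\le\sqrt n/10$.

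For $1\le k\le\beta$, the level-$k$ inequality (O'Donnell 2014, Section 9.5) bounds the $L^2$-norm of the degree-$2k$ part of $e^\beta\mathbf 1_A$ by $(e\beta/k)^k$. These degrees contribute at most
$$\sum_{k\ge1}(e^{3/2}\beta/\sqrt n)^k\le C\beta/\sqrt n.$$
The remaining degrees contribute at most $e^{\beta/2}\max_{k_0\le k\le n/4}(ek/n)^{k/2}$, where $k_0=\lfloor\beta\rfloor+1$. The function $k\log(ek/n)$ is convex, so the maximum is attained at an endpoint. The two endpoints give at most $(e^2k_0/n)^{k_0/2}$ and $e^{\sqrt n/20}(e/4)^{n/8}$. Both are at most $C/\sqrt n$. ∎

**Theorem 3 (Phase transition at $p=4$).** *Let $2\le p<\infty$ and $T\ge2$. Up to constant factors depending only on $p$,*
$$R_T(\mathcal F_p)\asymp\sqrt T,\qquad B_T(\mathcal F_p)\asymp\begin{cases}\sqrt T,&p<4,\\ T^{1-2/p},&p>4,\end{cases}$$
*and $\sqrt T\lesssim B_T(\mathcal F_4)\lesssim\sqrt T\log T$.*

*Proof.* Let $E_{ij}$ denote the matrix units. We use the inequality $\ell(a,1)\le\log2-a/4$ for $0\le a\le1$.

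**Minimax regret.** For convex losses with gradients in the Schatten $p$-ball, mirror descent has regret $O(\sqrt{pT})$ against the dual Schatten ball, independently of the matrix size (Kakade et al. 2012). The dual ball contains the trace-norm ball, which proves the upper bound.

For the lower bound, present $X_t=E_{1t}$ and choose $y_t$ so that the strategy loses at least $\log2$. The matrix $W=T^{-1/2}\sum_ty_tE_{1t}$ has trace norm one and loss at most $T\log2-\sqrt T/4$.

**Lower bound of $B_T$.** Let $n$ be the smallest multiple of four with $n\ge4C_3^2T^2$, and put $\varepsilon=n^{-1/p}$. Draw a uniform $z$. Given $z$, draw $T$ independent hidden matching examples, with features
$$X=\varepsilon\sum_{e=\{i,j\}\in M}b_e(E_{ij}+E_{ji}).$$
Then $\|X\|_p\le1$. The matrix $W=zz^\top/n$ has trace norm one and satisfies $y\operatorname{tr}W^\top X=\varepsilon/2$ on every example.

For an expert $h$, we have $e^{-\ell(h(X),y)}=(1+y\psi)/2$ with $\psi=\tanh(h(X)/2)$. Lemma 6 gives $\mathbb P(T\Phi\ge t)\le e^{1-2t}$, and hence
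$$\mathbb Ee^{-L_Z(h)}=2^{-T}\mathbb E_z(1+\Phi(z))^T\le2^{-T}\mathbb E_ze^{T\Phi(z)}\le(1+e)2^{-T}.$$
Integrating over any prior, we find a realization with $L_Z(\pi)\ge T\log2-2$. Therefore
$$B_T\ge\varepsilon T/8-2\ge cT^{1-2/p}-2.$$
Together with $B_T\ge R_T\ge\sqrt T/4$, this proves the lower bounds.

**Upper bound of $B_T$.** Put $J=\lceil(2/p)\log_2T\rceil$. For $0\le j\le J$, let
$$a_j=2^{-j},\qquad b_j=(2/a_j)^{p/2},\qquad\lambda_j=a_j\sqrt{T/b_j}.$$
Let $X^{(j)}$ be the part of the singular value decomposition of $X$ with singular values in $(a_j/2,a_j]$. Its rank is at most $b_j^2$, so its Frobenius norm is at most $a_jb_j$.

The prior draws independent $N_j\sim\mathrm{Poisson}(\lambda_j)$ and independent standard Gaussian sequences $g_{jl},g'_{jl}$, and sets
$$h(X)=\sum_{j=0}^J\frac1{\lambda_j}\sum_{l=1}^{N_j}\frac{g_{jl}^\top X^{(j)}g'_{jl}}{b_j}.$$

Let $W=\sum_i\omega_iu_iv_i^\top$ be the singular value decomposition of a comparator. Define $\rho$ by keeping the law of the $N_j$ and modifying each pair $(g_{jl},g'_{jl})$ with $l\le N_j$ independently. With probability $\omega_i$, add $\sqrt{b_j}(u_i,v_i)$ to the pair. With probability $1-\sum_i\omega_i$, leave it unchanged. By the chain rule, convexity and data processing, $\mathrm{KL}(\rho\|\pi)\le\sum_j\lambda_jb_j$.

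Under $\rho$, each term $g_{jl}^\top X^{(j)}g'_{jl}/b_j$ has mean $\operatorname{tr}W^\top X^{(j)}$ and second moment at most
$$a_j^2+\frac{2a_j^2}{b_j}+\frac{\|X^{(j)}\|_2^2}{b_j^2}\le4a_j^2.$$
The moment formulas for compound Poisson sums now give
$$|\mathbb E_\rho h(X)-\operatorname{tr}W^\top X|\le a_J,\qquad\operatorname{Var}_\rho h(X)\le\sum_j4a_j^2/\lambda_j.$$
The first bound holds because the omitted part of $X$ has operator norm at most $a_J$. By Lemma 1 and $|\ell'|\le1$,
$$B_T\le Ta_J+\sum_{j=0}^J\Big(\lambda_jb_j+\frac{Ta_j^2}{2\lambda_j}\Big)\le T^{1-2/p}+2^{1+p/4}\sqrt T\sum_{j=0}^J2^{j(p/4-1)}.$$
The last sum is bounded if $p<4$, is $O(\log T)$ if $p=4$, and is $O(T^{1/2-2/p})$ if $p>4$. ∎

The same proof with $\varepsilon=1$ applies to $n\times n$ features of operator norm at most one. Every prior then has regret at least $T/8-2$ for all $T\le c\sqrt n$. In contrast, mirror descent with $p$ of order $\log n$ has regret $O(\sqrt{T\log n})$. The number of rounds needed for small average regret is thus logarithmic in $n$ for the minimax strategy and polynomial in $n$ for every prior.

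## 5 Related Work

The closest results fall into three groups.

### 5.1 Optimality of Bayesian Mixtures

Without side information, the minimax strategy is the normalized maximum likelihood (Shtarkov 1987). Takeuchi and Barron (2024) match its regret asymptotically for smooth families, using priors on an enlargement of the family. Miyaguchi and Yamanishi (2019) study the regret of the best prior in high dimensions. They show that it can differ from the minimax regret, and bound the asymptotic ratio by two on $\ell_1$-balls. Ryabko (2018) proves near optimality of mixtures in expectation when the whole data sequence is generated by a member of the class. Kakade and Ng (2004) and Foster et al. (2018) give regret bounds of order $d\log T$ for mixtures in logistic regression. Theorem 1 differs in that it compares the best prior with the minimax regret of an arbitrary constrained model.

### 5.2 Minimax Regret with Side Information

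Liu et al. (2024) characterize the minimax regret by contextual Shtarkov sums. The adversary in Lemma 2 uses the easy direction of this characterization. Wu et al. (2022) obtain sharp bounds by mixing over sequential covers. Like our plans, the members of those covers depend on the history, so their algorithms are outside the scope of Theorems 2 and 3.

### 5.3 Representation and Communication Complexity

Distributions over hypotheses that are fixed before the data also characterize learning under pure differential privacy (Beimel et al. 2019). Feldman and Xiao (2015) relate them to one-way communication, and separate private learning from online learning by means of lines over a finite field. Our use of lines comes from that separation. Its communication lower bound is only logarithmic in the linear dimension of the class. Lemmas 4 and 5 reduce the dimension from exponential to cubic in $m$ while keeping the minimax regret logarithmic, and Theorem 1 shows that this is essentially optimal. Livni and Moran (2020) prove a limitation of PAC-Bayes bounds for thresholds, a class that is not learnable online.

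The matrix example rests on the difference between classical and quantum communication. Lemma 6 is due in substance to Gavinsky et al. (2008). The shifted Gaussian pairs in Theorem 3 are an unbiased analogue of Raz's (1999) protocol, which transmits a random vector weakly correlated with the input. Aaronson et al. (2018) give online regret bounds, logarithmic in the dimension, for the closely related problem of learning quantum states.

## 6 Concluding Remarks

We determined, up to logarithmic factors, the worst-case Bayesian regret of a bounded logistic model as a function of its dimension, its minimax regret and the horizon. The upper bound is attained by a finite mixture of Gaussians on linear predictors, and the lower bound holds for priors on arbitrary functions. We also found the exact exponent of the Bayesian regret in trace regression.

Several questions remain. For convex models, Theorem 2(ii) establishes tightness only when $R$ is at least of order $d^{1/4}$, and smaller values of $R$ may obey a different law. Our lower bounds concern the ordinary posterior and do not cover other learning rates or priors that depend on unlabeled data. Finally, the prior in Theorem 1 is built from a cover, and we make no claim that it can be computed efficiently.

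## References

- Aaronson S, Chen X, Hazan E, Kale S, Nayak A (2018) Online learning of quantum states. NeurIPS.
- Beimel A, Nissim K, Stemmer U (2019) Characterizing the sample complexity of pure private learners. Journal of Machine Learning Research 20.
- Cesa-Bianchi N, Lugosi G (2001) Worst-case bounds for the logarithmic loss of predictors. Machine Learning 43.
- Cesa-Bianchi N, Lugosi G (2006) Prediction, Learning, and Games. Cambridge University Press.
- Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. 1.
- Feldman V, Xiao D (2015) Sample complexity bounds on differentially private learning via communication complexity. SIAM Journal on Computing 44.
- Foster DJ, Kale S, Luo H, Mohri M, Sridharan K (2018) Logistic regression: the importance of being improper. COLT.
- Gavinsky D, Kempe J, Kerenidis I, Raz R, de Wolf R (2008) Exponential separation for one-way quantum communication complexity, with applications to cryptography. SIAM Journal on Computing 38.
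- Jia Z, Polyanskiy Y, Rakhlin A (2025) A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. Preprint.
- Kakade SM, Ng AY (2004) Online bounds for Bayesian algorithms. NIPS.
- Kakade SM, Shalev-Shwartz S, Tewari A (2012) Regularization techniques for learning with matrices. Journal of Machine Learning Research 13.
- Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. Canadian Journal of Mathematics 12.
- Littlestone N (1988) Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2.
- Liu Z, Attias I, Roy DM (2024) Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. NeurIPS.
- Livni R, Moran S (2020) A limitation of the PAC-Bayes framework. NeurIPS.
- Miyaguchi K, Yamanishi K (2018) High-dimensional penalty selection via minimum description length principle. arXiv:1804.09904.
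- Miyaguchi K, Yamanishi K (2019) Adaptive minimax regret against smooth logarithmic losses over high-dimensional $\ell_1$-balls via envelope complexity. AISTATS. arXiv:1810.03825.
- O'Donnell R (2014) Analysis of Boolean Functions. Cambridge University Press.
- Raz R (1999) Exponential separation of quantum and classical communication complexity. STOC.
- Ryabko D (2016) Things Bayes can't do. ALT.
- Ryabko D (2018) Finite-time optimality of Bayesian predictors. arXiv:1812.08292.
- Shtarkov YM (1987) Universal sequential coding of single messages. Problems of Information Transmission 23.
- Takeuchi J, Barron AR (2024) Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929.
- Wu C, Heidari M, Grama A, Szpankowski W (2022) Precise regret bounds for log-loss via a truncated Bayesian algorithm. NeurIPS.
- Xie Q, Barron AR (2000) Asymptotic minimax regret for data compression, gambling, and prediction. IEEE Transactions on Information Theory 46.
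- Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. ICML.
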